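# One Polynomial-Time Rule Learns Every r-Place Relation That Omits a Pattern: Mistake and Test Bounds for Learning from Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system receives correct facts about an $r$-place relation, holds the universal conjectures that these facts have not refuted, and may test further facts about the $m$ individuals it knows. This paper determines when the conjectures can be kept consistent, in the worst case, with far fewer than the $m^r$ possible tests.

Suppose that the relation omits some pattern of truth values of size $d\times\cdots\times d\times s$. For each fixed $r\ge2$, one deterministic polynomial-time rule, told nothing about the pattern, predicts the facts in any order with $O(m^{r-\varepsilon})$ mistakes. Here $\varepsilon>0$ depends on $r$ and $d$, and equals $1/d^{r-1}$ once $d$ exceeds a threshold depending only on $r$. The rule yields a polynomial-time procedure that keeps universal conjectures of bounded size consistent. It uses the same order of tests, plus a constant number for each conjecture refuted.

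For $d$ above the threshold and $s$ sufficiently large, both bounds are optimal up to a constant factor in the worst case over patterns, even for procedures with unlimited computing power. If no pattern is omitted, $\Omega(m^r)$ mistakes and tests can be forced. The lower bounds on tests use two auxiliary, completely known predicates. The upper bounds are also extended, with a smaller $\varepsilon$, to laws that have exceptions.

## 1. Introduction

In the framework of [Delgrande 87], a learning system sees a stream of ground facts and holds general conjectures for which it has evidence and no counterexample. The facts are incomplete, so conjectures that are separately unrefuted may be jointly inconsistent. The system responds by *testing* unknown facts about known individuals until some conjecture is refuted. With $p$ predicates of $r$ places and $m$ individuals there are $pm^r$ facts that could be tested. Delgrande aims to avoid testing them all, and closes by suggesting that restoration may be efficiently implementable.

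When conjectures compare predicates on the same arguments, a conflict can be settled at a single tuple. Properly relational conjectures behave differently. Suppose that $R$ is conjectured to be transitive, and that the facts are $R(a_1,a_2),\dots,R(a_{m-1},a_m)$ and $\neg R(a_1,a_m)$. The conflict now involves every individual. Other conjectures can say that three predicates properly colour a known graph, and then even detecting a conflict is as hard as deciding 3-colourability.

This paper asks what must be true of a domain for consistency to be maintained with a vanishing fraction of the possible tests. The answer is that some finite arrangement of truth values must never occur in the relation. Any arrangement will do, and the system need not know which it is or how large it is. One polynomial-time procedure then saves a polynomial factor. Without this condition, no procedure can guarantee to save more than a constant factor.

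The assumptions and earlier work are set out next. Section 2 gives a rule for predicting facts and derives the restoration procedure from it. Section 3 proves the lower bounds, and Section 4 treats exceptions and told sentences. Section 5 compares the rule with other learning systems.

### 1.1. The Approach

I assume that:

1. there is a fixed finite set of predicates, and individuals have unique names;
2. facts are correct, arrive in any order, and may introduce new individuals;
3. any predicate may be tested on known individuals, and some predicates may be *completely known*, so that they need no tests;
4. conjectures are function-free universal sentences of bounded size, proposed at any time and on any evidence;
5. a conjecture may be abandoned only when it has been refuted.

The fourth assumption covers containments of bounded size in Delgrande's language HL whose compositions and images occur only on the left and not under a complement. A composition on the right asserts the existence of a possibly unknown individual, and such conjectures are not treated here. Nor is the gathering of confirming evidence.

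The system fills in every unknown fact by a prediction. If the conjectures hold in the result, they are consistent. If not, a few tests expose either a counterexample or a wrong prediction. So it suffices to make few wrong predictions.

The predictions are chosen so that *the facts on which they fail look random*. This can be arranged because the true value at a mistake is the opposite of the prediction, and so is in effect chosen by the learner. A sufficiently large random-looking set of facts contains every pattern of a given size. Hence a relation that omits a pattern allows few mistakes. The set of mistakes is sparse and is selected by an adversary, and the main work is to show that this need cost nothing in the exponent.

### 1.2. Related Work

The testing model is that of [Delgrande 87]. Tests of ground atoms are used to locate a false hypothesis in [Shapiro 81]. Mistake bounds and the halving algorithm are developed in [Littlestone 88]. Obtaining a counterexample by querying a short certificate is a standard device in exact learning [Hellerstein et al 96].

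The prediction of binary relations is studied in [Goldman et al 93], [Goldman and Warmuth 95], [Hazan et al 12] and [Herbster et al 16].

Omitting a pattern is the same as having finite $\mathrm{VC}_{r-1}$-dimension. That such relations are few in number is known from [Alon et al 11], [Chernikov et al 19] and [Terry 18]. The dimension characterises statistical forms of learning in [Chernikov and Towsner 25] and [Coregliano and Malliaris 25]. In those models the data are sampled at random and the learners are not subject to time bounds.

Several tools are borrowed below:

- Voting with a weight for each pair of individuals comes from [Goldman and Warmuth 95].
- The multiplicative update and its second-order estimate follow [Cesa-Bianchi et al 07].
- Lemma 2 uses the box-norm inequality of [Babai et al 92] and [Gowers 07].
- Lemma 3 is the convexity argument behind [Erdős 64].
- The lower bound uses Tseitin's parity contradictions on expanders, as in [Urquhart 87].

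## 2. Predictions and Conjectures

### 2.1. Preliminary Considerations

Fix $r\ge2$ and put $k=r-1$. The individuals are $[m]=\{1,\dots,m\}$, with $m\ge2$. What is known of an $r$-place predicate is a *partial relation*, that is, a function $[m]^r\to\{+1,-1,0\}$. The three values mark the known extension, the known antiextension, and the unknown tuples. The symbol $\mathbb E$ denotes a uniform average.

**Definition:** For $d\ge2$ and $s\ge1$, a *pattern of type $(d,s)$* is a function $P:[d]^k\times[s]\to\{+1,-1\}$. A partial relation $M$ *contains* $P$ if there are injections $\varphi_1,\dots,\varphi_k:[d]\to[m]$ and $\varphi_r:[s]\to[m]$ such that
$$M(\varphi_1(j_1),\dots,\varphi_r(j_r))=P(j_1,\dots,j_r)$$
for all $j_1,\dots,j_r$. Otherwise $M$ *omits* $P$.

An equivalence relation omits the $2\times2$ pattern with exactly one false entry. A linear order omits the $2\times2$ pattern that is true just on its diagonal.

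More generally, a relation omits a pattern whenever, for some $n$, it contains fewer than $2^{n^r}$ patterns of type $(n,n)$. This applies to any fixed Boolean combination of hidden relations that each involve fewer than $r$ of the arguments, since these produce only $2^{O(n^{r-1})}$ patterns. By [Warren 68] it also applies to geometric relations defined by finitely many polynomial inequalities. In contrast, every two-place pattern occurs in some partial order.

In the *prediction task*, distinct tuples are presented in an order chosen by an adversary. The learner predicts each truth value and is then told it.

**Notation:** Put $D=d^k$. Let $\kappa=1/2$ if $r=2$ and $\kappa=k$ if $r\ge3$, and let $d_0=\kappa2^r$. Thus $d_0=2$ for binary relations and $d_0=16$ for ternary ones. Put
$$
\beta=\Big(\frac{20r\ln m}{m}\Big)^{1/2^k},\qquad
F(m)=\begin{cases} m^{\,r-1/D} & \text{if } d>d_0,\\[2pt] m^r\,(\ln m/m)^{d/(d_0D)} & \text{if } d\le d_0.\end{cases}
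$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$, $d$ and $s$.

### 2.2. A Rule for Forming Predictions

The learner keeps a *record* $S$, which is a partial relation holding just the facts that it predicted wrongly. Initially $S=0$. In defining the rule, a tuple is written $(a,y)$ with $a\in[m]$ and $y\in[m]^k$.

**Definition:** A *cube* is a set $C=A_2\times\cdots\times A_r$, where each $A_i$ is a two-element subset of $[m]$. The *rates* are the numbers $\eta=\pm2^{-i}$ with $1\le i\le\lceil\log_2m\rceil$. For each cube and each rate, put
$$\pi(a,C)=\prod_{y\in C}S(a,y),\qquad W_\eta(C)=\prod_{a\in[m]}\big(1+\eta\,\pi(a,C)\big).$$

The weight $W_\eta(C)$ measures the support for an analogy, namely that the product of the truth values on $\{a\}\times C$ always has the sign of $\eta$. For $r=2$, the analogy says that two individuals behave alike, or oppositely. The rule lets the analogies vote.

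**Rule:** Predict $+1$ at an unrecorded tuple $(a,y)$ if
$$V(a,y)=\sum_{C\ni y}\Big(\sum_\eta \eta\,W_\eta(C)\Big)\prod_{y'\in C\setminus\{y\}}S(a,y')$$
is nonnegative, and predict $-1$ otherwise. If the prediction is wrong, enter the true value in $S$.

There are $O(m^{2k}\log m)$ weights, each a rational number of $O(m\log m)$ bits. A prediction or an update takes $O(m^k\log m)$ arithmetic operations. Neither the rule nor its running time depends on a pattern.

**Lemma 1:** Let $\Lambda=2r\ln m$, let $\ell(C)=\sum_a\pi(a,C)$, and let $n(C)=\sum_a|\pi(a,C)|$. At all times, every cube satisfies
$$|\ell(C)|\le3\sqrt{n(C)\Lambda}.$$

**Proof:** All weights are positive. Their sum is initially $2\lceil\log_2m\rceil\binom m2^k\le m^{2r}$.

Suppose that the value $\sigma$ is entered at $(a,y)$. Beforehand, $\pi(a,C)=0$ for every $C\ni y$. So the sum of the weights changes by exactly $\sigma V(a,y)$. This is at most $0$, because the prediction was wrong. Hence $W_\eta(C)\le m^{2r}$ at all times.

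Write $\ell,n$ for $\ell(C),n(C)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, every rate satisfies
$$\eta\ell-\eta^2n\le\Lambda .$$
If $n\le4\Lambda$, then $|\ell|\le n\le2\sqrt{n\Lambda}$. Otherwise $u=\sqrt{\Lambda/n}$ lies between $1/m$ and $1/2$. Choose a rate with $u/2<|\eta|\le u$ and $\eta\ell\ge0$. Then $|\ell|\le un+2\Lambda/u=3\sqrt{n\Lambda}$. ∎

From now on a tuple is written $(x,z)$ with $x\in[m]^k$ and $z\in[m]$. The next lemma gives the sense in which the record looks random.

**Lemma 2:** Let $z\ne z'$ and $h(x)=S(x,z)S(x,z')$. Let $u_1,\dots,u_k:[m]^k\to[-1,1]$, where $u_i$ does not depend on $x_i$. Then
$$\Big|\mathbb E_x\,h(x)\prod_iu_i(x)\Big|\le\beta .$$

**Proof:** Apply the Cauchy–Schwarz inequality once for each $i=1,\dots,k$. At step $i$, the copies of $u_i$ can be taken outside the average over $x_i$. Squaring then removes them and replaces $x_i$ by two independent variables $x_i^0,x_i^1$. Thus the $2^k$-th power of the left side is at most
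$$\mathbb E\prod_{\omega\in\{0,1\}^k}h(x_1^{\omega_1},\dots,x_k^{\omega_k})
=\mathbb E\Big(\mathbb E_a\prod_{\omega_2,\dots,\omega_k}h(a,x_2^{\omega_2},\dots,x_k^{\omega_k})\Big)^2 .$$

The probability that $x_i^0=x_i^1$ for some $i\ge2$ is at most $(k-1)/m$. Otherwise the inner average is $\ell(C)/m$ for the cube
$$C=\{x_2^0,x_2^1\}\times\cdots\times\{x_k^0,x_k^1\}\times\{z,z'\}.$$
By Lemma 1, the whole expression is at most $(k-1+9\Lambda)/m\le\beta^{2^k}$. ∎

### 2.3. Bounding the Number of Mistakes

For $f:[m]^n\to\mathbb R$ and positive integers $c=(c_1,\dots,c_n)$, let
$$t_c(f)=\mathbb E\prod_{j\in[c_1]\times\cdots\times[c_n]}f(x_{1,j_1},\dots,x_{n,j_n}),$$
where the $x_{i,l}$ are independent and uniform in $[m]$.

**Lemma 3:** Suppose that $f\ge0$ or that $c_i$ is even. Then replacing $c_i$ by a smaller positive integer does not increase $|t_c(f)|^{1/(c_1\cdots c_n)}$.

**Proof:** Fix the variables in all places other than $i$. The average over the remaining variables factors as $Y^{c_i}$, where $Y$ does not depend on $c_i$. Under either hypothesis, $Y^{c_i}=|Y|^{c_i}$. For $1\le b\le c_i$ we have $|\mathbb EY^b|^{1/b}\le(\mathbb E|Y|^{c_i})^{1/c_i}$. ∎

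**Definition:** A *box* is an array $B=(x_{i,l})\in[m]^{k\times d}$, with repetitions allowed. Its points are $x_j=(x_{1,j_1},\dots,x_{k,j_k})$ for $j\in[d]^k$. For $f:[m]^r\to\mathbb R$, put
$$f[B]=\mathbb E_z\prod_{j\in[d]^k}f(x_j,z),\qquad \tau(f)=\big(\mathbb E_B\,f[B]^2\big)^{1/2}.$$

Since $\tau(f)^2=t_{(d,\dots,d,2)}(f)$, lowering each side to $1$ by Lemma 3 gives
$$|\mathbb Ef|^D\le\tau(f)\qquad\text{if } f\ge0 \text{ or } d \text{ is even.}\tag{1}$$

The next lemma is the central estimate. Its last two error terms shrink with the number of boxes in the record itself, which is what makes it effective for sparse records.

**Lemma 4:** Let $M$ be a partial relation that omits a pattern $P$ of type $(d,s)$ and is nonzero wherever $S$ is nonzero. Let $g=SM$ be the pointwise product, and let $\tau=\tau(|S|)$. Put $\theta=1-1/(2d)$ if $r=2$, and $\theta=(1-1/d)^k$ if $r\ge3$. Then
$$\tau(g)\le2^D\Big(\frac sm+\sqrt{\frac\tau m}+\sqrt\beta\,\tau^\theta\Big).$$

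**Proof:** *Step 1: every box has a rare sign vector.* For each box $B$ there is a $\sigma\in\{\pm1\}^{[d]^k}$ such that fewer than $s$ individuals $z$ satisfy $M(x_j,z)=\sigma_j$ for all $j$.

If two points of $B$ coincide, give them opposite signs. Otherwise, suppose that each of the $s$ layers $P(\cdot,l)$ were realised by at least $s$ individuals. Distinct individuals realising the layers could then be chosen one after another, and $M$ would contain $P$. So some layer serves as $\sigma$.

*Step 2: expansion.* We have $g+\sigma_jS=S\,(M+\sigma_j)$. Hence the product
$$\prod_j\big(g(x_j,z)+\sigma_jS(x_j,z)\big)$$
vanishes unless $M(x_j,z)=\sigma_j$ for all $j$, and its absolute value is at most $2^D$. Average over $z$ and expand the product. This gives
$$|g[B]|\le\frac{2^Ds}{m}+\sum_{\emptyset\ne J\subseteq[d]^k}|b_J(B)|,$$
where
$$b_J(B)=\mathbb E_z\prod_{j\in J}S(x_j,z)\prod_{j\notin J}g(x_j,z).$$
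The quantities $b_J(B)$ do not involve $\sigma$. By the triangle inequality in $L^2$, it suffices to show that for each nonempty $J$,
$$\mathbb E_B\,b_J(B)^2\le\frac\tau m+\beta\tau^{2\theta}.\tag{2}$$

Now $\mathbb E_B\,b_J(B)^2=\mathbb E_{z,z'}A(z,z')$, where
$$A(z,z')=\mathbb E_B\prod_{j\in J}S(x_j,z)S(x_j,z')\prod_{j\notin J}g(x_j,z)g(x_j,z').$$
Since $S^2=g^2=|S|$, the pairs with $z=z'$ contribute $\frac1m\mathbb E_B\,|S|[B]\le\tau/m$.

*Step 3: the pairs with $z\ne z'$.* Put $h(x)=S(x,z)S(x,z')$ and $T(z,z')=t_{(d,\dots,d)}(|h|)$. The factor of $A(z,z')$ with index $j$ has absolute value $|h(x_j)|$. I claim that
$$|A(z,z')|\le\beta\,T(z,z')^\theta.\tag{3}$$

Suppose first that $r\ge3$. By permuting indices in each place, assume that $(d,\dots,d)\in J$. Fix all $x_{i,l}$ with $l<d$, and average over $x_{1,d},\dots,x_{k,d}$. There are three kinds of factor.

- The factor with index $(d,\dots,d)$ is $h(x_{1,d},\dots,x_{k,d})$.
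- The factors with $j\in[d-1]^k$ are constants. Their product has absolute value $\prod_{j\in[d-1]^k}|h(x_j)|$.
- Each other factor has $j_i<d$ for some $i$, and so does not depend on $x_{i,d}$. These factors can be grouped into functions $u_i$ as in Lemma 2.

Apply Lemma 2, average over the fixed variables, and then apply Lemma 3. This gives
$$|A(z,z')|\le\beta\,t_{(d-1,\dots,d-1)}(|h|)\le\beta\,T(z,z')^{(1-1/d)^k}.$$

Suppose next that $r=2$, and let $\nu=\mathbb E|h|$, so that $T(z,z')=\nu^d$. Now $A(z,z')$ is a product of $d$ averages. Each has absolute value at most $\nu$, and at least one equals $\mathbb Eh$. Lemma 1 for the cube $\{z,z'\}$ gives $|\mathbb Eh|\le3\sqrt{\nu\Lambda/m}\le\beta\sqrt\nu$. Hence $|A(z,z')|\le\beta\nu^{d-1/2}$. This proves (3).

Finally, define $T(z,z)$ by the same formula. Then $T\ge0$, and its average over all pairs is $\tau^2$. Since $0<\theta<1$, concavity and (3) show that the pairs with $z\ne z'$ contribute at most $\beta\tau^{2\theta}$. This proves (2). ∎

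**Theorem 1:** Suppose that the facts presented to the rule omit some pattern of type $(d,s)$. Then, whatever their order, the number of mistakes is at most
$$m^r\cdot\max\Big\{12\Big(\frac sm\Big)^{1/D},\ 12^d\Big(\frac{20r\ln m}{m}\Big)^{d/(d_0D)}\Big\}=O(F(m)).$$
In particular, it is $O(m^{\,r-1/d^{r-1}})$ when $d>d_0$.

**Proof:** The record consists of presented facts, so it omits the pattern. Apply Lemma 4 with $M=S$. Then $g=|S|$ and $\tau(g)=\tau$.

Let $\delta=\mathbb E|S|$, so that the number of mistakes is $\delta m^r$. By (1), $\delta\le\tau^{1/D}$, and we may assume that $\tau>0$. One of the three terms in Lemma 4, with its factor $2^D$, is at least $\tau/3$. Therefore
$$\tau\le\frac{3\cdot2^Ds}{m},\qquad\text{or}\qquad\tau\le\frac{9\cdot4^D}{m},\qquad\text{or}\qquad\tau^{1-\theta}\le3\cdot2^D\sqrt\beta .$$

In the first two cases $\delta\le12(s/m)^{1/D}$, because $D\ge2$.

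In the third case, use $\tau\le1$ and $1-\theta\le\kappa/d$ to get $\tau\le(9\cdot4^D\beta)^{d/(2\kappa)}$. Hence $\delta\le12^d\beta^{\,d/(2\kappa D)}$. This is the second term of the maximum, since $2\kappa\cdot2^k=d_0$. ∎

### 2.4. Restoring Consistency

A *conjecture* is a sentence $\forall\bar v\,\psi$, where $\psi$ has no quantifiers or function symbols and has at most $w$ atoms, for a fixed $w$. It is *refuted* if some ground instance over the known individuals is false however the unknown atoms are filled in. To *restore consistency* is to make tests until the unrefuted conjectures and the known facts have a common model.

Each predicate of two or more places that is not completely known is given its own copy of the rule. Unknown one-place atoms are predicted to be false. The *completion* is the structure on the known individuals in which each known atom has its true value and every other atom has its predicted value.

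**Procedure:** After each new fact or conjecture, repeat the following round.

1. If all conjectures still held are true in the completion, output the completion and stop.
2. Otherwise choose a ground instance of a held conjecture that is false in the completion, and test its unknown atoms.
3. If some answer differs from its prediction, report one such answer to its predictor as a mistake. If none differs, abandon the conjecture.

To allow for new individuals, number them in order of arrival. Run each copy of the rule on $[m']$, where $m'\ge2$ is the least power of two that accommodates them. When $m'$ increases, the records are emptied but the known facts are kept.

**Theorem 2:** Under the assumptions of Section 1.1, each call of the procedure halts in time polynomial in $m$ and the number of conjectures. It retains exactly the unrefuted conjectures, and outputs a model of them and of all known facts.

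Suppose further that, for each predicate $R$ of two or more places that is not completely known, the known facts omit some pattern. Let $F_R$ be the function $F$ for that arity and pattern type. Then the total number of tests made since the start of the stream is at most
$$w\Big(q+p_1m+\sum_RO\big(F_R(m)\big)\Big),$$
where $q$ is the number of conjectures refuted and $p_1$ is the number of one-place predicates.

**Proof:** If no answer differs from its prediction, the chosen instance is now known to be false. So only refuted conjectures are abandoned. When the procedure stops, the completion is a model of the facts and of the retained conjectures, and so none of these is refuted.

Each round that does not stop either makes a new atom known or abandons a conjecture. There are therefore polynomially many rounds. Each takes polynomial time, because the arities and the number of variables in a conjecture are bounded.

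Each such round makes at most $w$ tests and produces one refutation or one reported mistake. A one-place predicate accounts for at most $m$ mistakes. For a predicate $R$ of higher arity, the reported facts are distinct, are among the known facts, and were each wrongly predicted from the record current at the time. By Theorem 1 there are $O(F_R(m'))$ of them for each value of $m'$. These bounds grow geometrically and $m'<2m$, so their sum is $O(F_R(m))$. ∎

The procedure need not decide whether the conjectures were consistent before the tests. This is why it runs in polynomial time even when that question is NP-complete.

## 3. Limits on Any Procedure

The procedures in this section may be randomised, may use unlimited time, and may know the class of possible domains. Completely known predicates, which correspond to the reducible sets of [Delgrande 87], are used to arrange a conflict that is hard to locate.

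**Definition:** A class of $r$-place relations has *$N$ free facts on $m$ individuals* if there are a set $G\subseteq[m]^r$ of $N$ tuples and members $R_u$ on $[m]$, one for each $u\in\{\pm1\}^G$, such that:

1. $R_u$ agrees with $u$ on $G$;
2. at each tuple of $[m]^r$, the value of $R_u$ is a function of at most one coordinate of $u$.

**Lemma 5:** Suppose that a class has $N$ free facts, with $N$ sufficiently large. Then every predictor makes at least $N/2$ expected mistakes on some member. Moreover, there are two completely known $3r$-place predicates, and two conjectures of four atoms each, for which every restoration procedure makes $\Omega(N)$ expected tests on some member.

**Proof:** For the first claim, present the tuples of $G$ with $u$ uniformly random.

For the second, use the following result of [Bollobás 88]. There is a constant $\alpha>0$ such that, for every sufficiently large even $n$, some 3-regular graph on $n$ vertices has at least $\alpha|X|$ edges leaving each set $X$ of at most $n/2$ vertices.

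Take the largest even $n$ with $3n/2\le N$. Identify the edges of such a graph with distinct tuples of $G$, and fix the remaining coordinates of $u$. Give one vertex the sign $c_v=-1$ and all others the sign $c_v=+1$.

The known predicate $T_+$ lists, for each vertex of sign $+1$, the concatenation of its three edges. The predicate $T_-$ does the same for the vertex of sign $-1$. The two conjectures say, for $c=\pm1$, that if $T_c(\bar x,\bar y,\bar z)$ holds then the truth values of $R(\bar x)$, $R(\bar y)$ and $R(\bar z)$ have product $c$. Together they demand that
$$\prod_{e\ni v}u_e=c_v\quad\text{for every vertex } v.$$
Multiplying these equations gives $1=-1$. So consistency is restored only by refuting a conjecture, and this requires knowing all three edges at a violated vertex.

Choose a vertex $v^*$ uniformly, and choose the edge values uniformly among those violating only $v^*$. Such values exist: the all-positive assignment violates exactly one vertex, and negating the edges of a path from that vertex moves the violation to the other end.

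Fix the procedure's random choices. Each test is answered by reading at most one edge, so the procedure gives a decision tree on the edges. Cut the tree at depth $t=\lfloor\alpha n/10\rfloor$.

At a node $\lambda$ of the tree, delete from the graph the edges read so far. By expansion, the components with at most $n/2$ vertices have total size at most $2t/\alpha\le n/5$. So there is a unique larger component $K_\lambda$, and it has at least $4n/5$ vertices.

For $v,v'\in K_\lambda$, negate a fixed path from $v$ to $v'$ inside $K_\lambda$. This is a bijection between the assignments violating only $v$ and those violating only $v'$, and it preserves every edge read. Hence the probability of reaching $\lambda$, given $v^*=v$, has the same value $p_\lambda$ for all $v\in K_\lambda$.

The two children of $\lambda$ have the same large component, which lies inside $K_\lambda$. Conditioning on a vertex of that component shows that their values of $p$ sum to $p_\lambda$. So the values at the leaves sum to $1$. The probability that $v^*$ lies in the large component at the leaf reached is therefore
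$$\sum_{\text{leaves }\lambda}p_\lambda\frac{|K_\lambda|}{n}\ge\frac45 .$$

In that event an edge at $v^*$ is unread, so the procedure cannot yet have stopped. Its expected number of tests is thus at least $4t/5=\Omega(N)$. Averaging over its random choices completes the proof. ∎

**Theorem 3:** For all $r,d\ge2$ and all $s$ sufficiently large in terms of $r$ and $d$, there is a pattern of type $(d,s)$ with the following property. On relations that omit it, $\Omega(m^{r-1/D})$ expected mistakes can be forced. So can $\Omega(m^{r-1/D})$ expected tests, using the predicates and conjectures of Lemma 5. Hence, for $d>d_0$ and such $s$, Theorems 1 and 2 are optimal in their dependence on $m$.

**Proof:** By Corollary 1.2 of [Ma et al 18], for such $s$ there are $r$-uniform hypergraphs on $m$ vertices with $\Omega(m^{r-1/D})$ edges and no complete $r$-partite subhypergraph with parts of sizes $d,\dots,d,s$.

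Under a random partition of the vertices into $V_1,\dots,V_r$, an edge meets every part with probability $r!/r^r$. Fix a partition for which at least this fraction of the edges do so, and write these edges as a set $G\subseteq V_1\times\cdots\times V_r$.

Let $R_u$ equal $u$ on $G$ and be false elsewhere. Every $R_u$ omits the all-true pattern of type $(d,s)$. Now apply Lemma 5. ∎

It remains to consider relations that omit no pattern. Call a class of finite relations *hereditary* if it is closed under renaming individuals and under restriction to subsets of them. The finite parts of any one relation form such a class.

**Theorem 4:** Let $r\ge2$. Every hereditary class of $r$-place relations satisfies exactly one of the following.

1. Some pattern is omitted by all members. Then, for some $\varepsilon>0$, the rule makes $O(m^{r-\varepsilon})$ mistakes on every member. If all other predicates are completely known, the procedure makes $O(w(q+m^{r-\varepsilon}))$ tests.
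2. Every pattern is contained in some member. Then $\Omega(m^r)$ expected mistakes can be forced on at most $m$ individuals. So can $\Omega(m^r)$ expected tests, using the predicates and conjectures of Lemma 5.

**Proof:** The first case follows from Theorems 1 and 2. In the second case it suffices to find $n^r$ free facts on $rn$ individuals, for every $n$. The difficulty is that tuples outside an occurrence of a pattern might reveal much about the tuples inside it. I remove this possibility by a Ramsey argument like the one used for indiscernibles in [Chernikov et al 19].

First, every finite $r$-dimensional sign array occurs in some member on pairwise distinct individuals. Suppose that the array has $b$ indices in all. Replace each index by $b$ copies and extend the result to a pattern. From an occurrence of that pattern, distinct representatives of the original indices can be chosen one after another.

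Next, the theorem of [Nešetřil and Rödl 77] and [Abramson and Harrington 78] states the following. Let $X$ and $Y$ be finite linearly ordered structures in a finite relational signature, and fix a number of colours. Then there is a finite ordered structure $Z$ such that, for every colouring of the induced copies of $X$ in $Z$, some induced copy of $Y$ has all its copies of $X$ of one colour. By iteration, this can be arranged simultaneously for all $X$ with at most $r$ elements.

Use the signature with one-place symbols $U_1,\dots,U_r$ and an $r$-place symbol $H$. Divide $[rn]$ into $r$ consecutive blocks of size $n$, and let $G$ be their product. For $u\in\{\pm1\}^G$, let $Y_u$ be the ordered structure on $[rn]$ in which $U_i$ is the $i$-th block and $H$ holds just where $u=+1$. Let $Y$ be the disjoint union of all the $Y_u$, placed one after another.

Take $Z$ for this $Y$ and $2^{r^r}$ colours. Discard the elements of $Z$ that are not in exactly one $U_i$; no copy of $Y$ uses them. By the first observation and heredity, some member $R$ of the class, on the universe of $Z$, agrees with $H$ on $U_1\times\cdots\times U_r$.

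Colour each set of at most $r$ elements by the restriction of $R$ to it, numbering its elements in increasing order. In some copy of $Y$, this colour depends only on the isomorphism type of the set in $Z$. Let $R_u$ be the restriction of $R$ to the corresponding copy of $Y_u$, renamed to $[rn]$.

Then $R_u$ is in the class and agrees with $u$ on $G$. Its value at any given tuple is determined by the substructure of $Y_u$ on the entries of that tuple. This substructure depends on $u$ only when the entries meet all $r$ blocks, and then it depends on a single coordinate. So the class has $n^r$ free facts, and Lemma 5 applies. ∎

## 4. Exceptions and Told Sentences

A law such as "ravens are black" may survive a few albinos. Likewise, a relation may omit a pattern only after some exceptional or erroneous facts are corrected. The same rule handles this without being told which facts they are.

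**Theorem 5:** Let $d$ be even. Suppose that the facts presented can be made to omit a pattern of type $(d,s)$ by reversing at most $L$ truth values. Then the number of mistakes is at most
$$2L+2(s+2)^{1/D}\,m^r\Big(\frac{20r\ln m}{m}\Big)^{1/(2^rD)}.$$

**Proof:** Lemmas 1 and 2 assume nothing about the facts. Let $M$ be the corrected partial relation and let $g=SM$. Then $g=-1$ at the recorded facts that were reversed, and $g=+1$ at the other recorded facts. So the number of mistakes is at most $2L+m^r\,\mathbb Eg$.

Since $\tau\le1$ and $\beta\ge1/m$, Lemma 4 gives $\tau(g)\le2^D(s+2)\sqrt\beta$. As $d$ is even, (1) gives $\mathbb Eg\le2(s+2)^{1/D}\beta^{1/(2D)}$. ∎

An omitted pattern with odd $d$ can be extended to an omitted pattern of type $(d+1,s)$, so the theorem applies to it with $d+1$ in place of $d$.

When the exceptional facts are true of the domain, this bound may replace the term $O(F_R(m))$ in Theorem 2, with a constant factor on its second summand. The proof charges only for exceptions that are recorded, and each is recorded at most once in the whole stream.

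The system may also be told true universal sentences of bounded size. These are treated as conjectures that will never be refuted, so Theorem 2 maintains consistency with them under the same bound on tests. The failure described in Section 4 of [Delgrande 87] comes from told existential sentences, which are outside the present assumptions.

## 5. Comparison with Other Learning Systems

Delgrande's procedure begins with a derivation that exhibits a conflict, and follows it until it finds evidence or a refuted premise. Its cost is measured by the length of the derivation. The present procedure needs no derivation, secures consistency with all known facts, and produces a model. Its bound covers the entire stream, however the conflicts are arranged.

For binary relations, the voting algorithm of [Goldman and Warmuth 95] is the direct ancestor of the rule. Its analysis concerns relations whose rows fall, exactly or approximately, into a few types. Under the weaker hypothesis of an omitted pattern, a bound like that of Theorem 1 for $r=2$, with additional logarithmic factors, can be assembled from the algorithm of [Herbster et al 16] and the matrix factorisations of [Muthukrishnan and Nikolov 12]. The binary case of Theorem 1 should therefore be regarded as a sharpening. For $r\ge3$, I know of no earlier polynomial-time predictor that saves a polynomial factor on adversarial streams under this hypothesis alone.

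For general $r$, the benchmark is the halving algorithm. Relations omitting a pattern of type $(d,s)$ cannot shatter a $d\times\cdots\times d\times s$ grid. By [Erdős 64] their VC dimension is $O(m^{r-1/D})$, so the Sauer–Shelah lemma and halving give $O(m^{r-1/D}\log m)$ mistakes. That algorithm votes over exponentially many relations. For $d>d_0$, Theorem 1 removes the logarithm, and does so with a fixed polynomial number of weights. In particular, any omitted pattern then yields the order of bound that Erdős's theorem gives for the all-true pattern of the same size.

## 6. Conclusion

For relations of fixed arity, one condition separates the domains in which facts can be predicted, and universal conjectures of bounded size kept consistent, at a vanishing fraction of the exhaustive cost. The relation must omit a pattern. One polynomial-time rule achieves a polynomial saving in every such domain, without identifying the pattern.

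Two limitations remain. The exponent is shown to be optimal for $d>d_0$ and large $s$, and for $r\ge3$ and $d<d_0$ the upper and lower exponents differ. Also, optimality is in the worst case over patterns of a given type, and particular classes such as linear orders admit better special-purpose predictors. Whether every class defined by finitely many universal sentences has a polynomial-time predictor close to its own optimum is left open.
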